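# Sleeping Dueling Bandits and the Erdős Girth Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saha and Gaillard (2021) showed that dueling bandits with $K$ totally ordered items, gap $\Delta$ and adversarial availabilities can force regret of order $K^2\log T/\Delta$. This is $K$ times the regret under numerical rewards. We determine how much of that factor can be removed when preferences follow a known continuous model in which each item has a hidden type from a compact set. Every such model has a *zigzag number* $k$. If $k$ is finite, the optimal coefficient of $\log T$ is, up to constants, the largest number of edges in a $K$-vertex graph with no cycle of length at most $2k$. Otherwise it is $K^{1+o(1)}$. For independent Gaussian utilities with unknown standard deviations in $[1,\rho]$, where $\rho>2+\sqrt6$, the optimal regret is $\Theta(K^{3/2}\log T/\Delta)$, although the model has only $2K$ parameters. Adding one hidden bit per item to the Plackett–Luce model produces every value of $k$, including the full $K^2$ rate.

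## 1 Introduction

In a dueling bandit, a learner repeatedly selects two items and observes which one wins a noisy comparison. Saha and Gaillard [1] introduced the *sleeping* version, where an adversary decides which items are available in each round. Assuming only a total order, they proved a regret lower bound of order $\sum_{i<j}\log T/\Delta(i,j)$. Their upper bound matches it, at $K^2\log T/\Delta$, when all gaps equal $\Delta$.

They motivate the total order by Plackett–Luce and other random utility models, and most of their experiments use Plackett–Luce preferences. Their lower bound, however, needs pairs that can be reversed without affecting the other observed pairs. In a model with $O(K)$ parameters, changing one item usually changes all its comparisons. One might therefore expect that knowing such a model reduces the regret to about $K\log T/\Delta$.

We show that this is false, and we identify the best possible improvement. Let $\gamma_k(K)$ be the maximum number of edges in a $K$-vertex graph with no cycle of length at most $2k$. Our contributions are the following.

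**1.** We prove an $\Omega(\gamma_k(K)\log T)$ lower bound for every model containing a certain configuration of $2k+2$ types (Thm. 1). It uses only available sets of size two, on a schedule known to the learner.

**2.** We give an algorithm, `SlDB-Span`, with regret $O(\gamma_k(K)\log T)$ as $T\to\infty$ whenever the model has no shorter configuration of this kind (Thm. 3).

**3.** The two bounds match, and they classify all continuous models with a compact type space (Thm. 7). In particular, the exponent of $K$ is always $2$, $3/2$, $4/3$, or at most $5/4$.

**4.** For classical choice models we compute $k$ exactly and obtain the optimal dependence on $\Delta$ (Thm. 8 and Cor. 9). Some cases appear below.

| Preference model | Optimal coefficient of $\log T/\Delta$ |
|---|---|
| Plackett–Luce, or Gaussian with equal variances | between $K$ and $K\log^3K$ |
| Gaussian, standard deviations in $[1,4]$ | $\gamma_4(K)$ |
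| Gaussian, standard deviations in $[1,\rho]$, $\rho>2+\sqrt6$ | $K^{3/2}$ |
| Nested logit, scale ratio in $(4/3,3/2)$ | $K^{4/3}$ |
| Nested logit, scale ratio in $(3/2,2)$ | $K^{3/2}$ |
| Nested logit, scale ratio above $2$ | $K^2$ |

**Related Works.** Kleinberg et al. [2] determined the logarithmic regret of sleeping bandits with numerical rewards. After [1], regret of order $\sqrt T$ was obtained for contextual and sleeping duels [3, 4]. Other work treats linear utilities with a known link function [5] and general utility classes with the logistic link [6]. These models do not allow unknown item-dependent noise.

The gap-dependent bound of Sekhari et al. [7] applies to general preference classes. It multiplies the eluder dimension by the square of an online regression term, and both are at least of order $K$ here. We know of no earlier bound for Gaussian or nested logit preferences that is superlinear from below or subquadratic from above. When all items are always available, parametric assumptions help little in active ranking [8].

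We borrow three ideas. Lower bounds from alternatives that each change one observation underlie the star number [9, 10]. Keeping an edge only if it closes no short cycle is the greedy spanner rule [11]. Running EXP4 [12] against itself follows [13].

## 2 Problem Formulation

**Notations.** Let $[K]=\{1,\dots,K\}$ and let $\mathrm{kl}$ be the Bernoulli relative entropy. The symbol $\lesssim$ hides a universal constant. We use the following classical facts, surveyed in [14]:
$$c_kK^{1+1/(2k)}\le\gamma_k(K)\le K^{1+1/k}+K,\qquad \gamma_k(K)=\Theta(K^{1+1/k})\ \text{ for }k\in\{1,2,3,5\}.$$
Here $c_k>0$. The Erdős girth conjecture asserts the last estimate for every $k$. To our knowledge it is open already for $k=4$.

**Setup.** The protocol is that of [1]. Nonempty sets $S_1,\dots,S_T\subseteq[K]$ are fixed in advance. In round $t$ the learner sees $S_t$, selects $x_t,y_t\in S_t$, possibly equal, and observes $o_t\sim\mathrm{Ber}(\frac12+\Delta(x_t,y_t))$.

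A *type model* consists of a compact metric space $\mathcal X$ and a continuous antisymmetric function $D:\mathcal X^2\to(-\frac12,\frac12)$. We require a score $\mu:\mathcal X\to\mathbb R$ such that $D(u,v)\ge0$ whenever $\mu(u)\ge\mu(v)$. Item $i$ has an unknown type $\theta_i\in\mathcal X$, and
$$\Delta(i,j)=D(\theta_i,\theta_j).$$
Thus the preferences respect a total order.

Fix $0<\Delta\le\max D$. An instance is *$\Delta$-separated* if every $S_t$ contains an item $i_t^*$ with $\Delta(i_t^*,j)\ge\Delta$ for all other $j\in S_t$. Nothing is assumed about the remaining pairs.

**Objective.** The regret is
$$R_T=\frac12\sum_{t=1}^T\big(\Delta(i_t^*,x_t)+\Delta(i_t^*,y_t)\big).$$
For $2\le M\le K$ and $T\ge2$, let $\mathcal R_T$ be the minimax expected regret over $\Delta$-separated instances with all $|S_t|\le M$. The learner knows the model and $K,M,\Delta,T$. Taking $M=K$ allows arbitrary availabilities.

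**Zigzags.** A *$k$-zigzag* is a sequence of types $u_1,v_1,\dots,u_k,v_k$, with repetitions allowed. Its *links* are the $2k-1$ numbers
$$D(u_r,v_r)\quad(1\le r\le k),\qquad D(u_{r+1},v_r)\quad(1\le r<k).$$
It is *level at $g$* if every link equals $g$. It is *reversing* if $D(v_k,u_1)\ge\Delta$. Repeating the last two types lengthens a zigzag without changing its endpoints or its set of links.

The *zigzag number* $k^*\in\{1,2,\dots,\infty\}$ is the supremum of those $k$ for which no reversing $k$-zigzag is level at any $g\ge\Delta$.

For example, take six independent Gaussian utilities, in the order $u_1,v_1,u_2,v_2,u_3,v_3$, with
$$\text{means }\sqrt2\,z\cdot(3,2,7,0,5,4),\qquad\text{standard deviations }(1,1,7,7,1,1).$$
All five links equal $\Phi(z)-\frac12$, where $\Phi$ is the normal distribution function. Yet $v_3$ beats $u_1$ with probability $\Phi(z)$. This is a level, reversing $3$-zigzag for $\Delta=\Phi(z)-\frac12$.

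## 3 Lower Bound

**Theorem 1 (Lower bound).** *Suppose the model has a reversing $(k+1)$-zigzag that is level at $g\ge\Delta$. Put $g'=D(v_{k+1},u_1)$ and $\gamma=\gamma_k(K)$. For all $T\ge\gamma$,*
$$\mathcal R_T\ \ge\ \frac{g\,\gamma}{8\,\mathrm{kl}(\frac12+g,\frac12-g')}\,\log\Big(1+\frac{T\Delta^2}{\gamma^2}\Big).$$

**Proof (sketch).** Offer the edges of a dense bipartite graph without short cycles, and let one side beat the other. By the next lemma, any single edge can be reversed within the model while every other edge keeps its distribution. The learner must therefore test each edge separately. The full proof is in Appendix A. ∎

**Lemma 2 (Reversing one edge).** *Assume the hypothesis of Thm. 1. Let $G$ be a bipartite graph with sides $A,B$ and no cycle of length at most $2k$. For each edge $ab$, with $a\in A$, there is an assignment of types such that $\Delta(a,b)=-g'$ and $\Delta(x,y)=g$ for every other edge $xy$ with $x\in A$.*

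**Remark 1 (Implication of the lower bound).** Each alternative in Lem. 2 may change the types of almost all items. The changes cancel on every offered pair but one. This is why the number of parameters does not limit the number of pairs that must be tested.

## 4 `SlDB-Span`: A Matching Algorithm

Call $(k,\eta)$, with $0<\eta\le\frac12$, *valid* if there is no $g\ge\Delta$ for which some reversing $k$-zigzag has all its links in $[(1-\eta)g,(1+\eta)g]$.

Let $\tau\ge1$ be such that, in every $\Delta$-separated instance,
$$\Delta(i_t^*,j)\le\tau\big(\Delta(i_t^*,a)+|\Delta(a,j)|\big)\qquad\text{for all }a,j\in S_t.\tag{1}$$
The value $\tau=1/\Delta$ always works: either $a=i_t^*$, or the right side is at least $1$. For the classical models of Sec. 5, a constant suffices.

**Main ideas.** We estimate the gaps of selected pairs and store pairs with similar gaps in a common graph. A short alternating path from $i$ to $j$ proves that $j$ is not best when $i$ is available. We add an edge only when no such path exists, so the graphs have no short cycles.

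A pair may disappear before its estimate is complete. Testing every unresolved pair could therefore leave $K^2$ costly, unfinished tests. We start only a small random fraction of the tests, and we use exponential weights to choose good items in the meantime. The coins that schedule a test are drawn ahead of time, so that the test is finished when its result is needed.

Set
$$\ell=\log(KT),\quad \varepsilon=\frac\eta4,\quad n=\Big\lceil\frac{\ell}{\varepsilon^2\Delta^2}\Big\rceil,\quad \gamma=\gamma_k(K),\quad q=\frac{\gamma}{K^2n},$$
$$g_b=(1+\varepsilon)^b\Delta,\quad J=\frac2\varepsilon\log\frac1\Delta,\quad N_0=7JK^2n,\quad\beta=\sqrt{\frac{K\log K}{MN_0}}.$$

Each pair $e=\{i,j\}$ has one *test*. After $\nu\ge1$ samples, its estimate $\hat\Delta(i,j)$ is the fraction won by $i$, minus $\frac12$. The test finishes at the first $\nu$ such that
$$\sqrt{\ell/\nu}\le\varepsilon h,\qquad\text{where }h=\max\{|\hat\Delta(i,j)|,\Delta\}.$$
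It needs at most $n$ samples.

**Algorithm 1: `SlDB-Span`**

**init:** Create empty bipartite graphs $G_0,G_1,\dots$ on the vertices $\{i^+,i^-:i\in[K]\}$. Give each permutation of $[K]$ weight $1$. For each pair $e$, set a counter $c_e=0$. Draw independent coins $\xi_e(c)\sim\mathrm{Ber}(q)$ for $c\ge n$, and put $\xi_e(c)=0$ for $c<n$.

**for** $t=1,\dots,T$:

1. Form $L_t$ by removing from $S_t$ each $j$ for which some $G_b$ has a path of length at most $2k-1$ from $i^+$ to $j^-$, with $i\in S_t\setminus\{j\}$.
2. If $|L_t|\le1$, play $(i,i)$ for $i\in L_t$, or for any available $i$ if $L_t$ is empty, and end the round. Otherwise the round is *active*.
3. Each permutation recommends its first item in $L_t$. Let $p_t(i)$ be the fraction of the weight recommending $i$. Draw $a_t,a_t'\sim p_t$ independently and toss a fair coin.
4. On heads, play $(a_t,a_t')$. Multiply the weight of each permutation recommending $a_t$ by $\exp(-\beta(1-o_t)/p_t(a_t))$.
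5. On tails, let $j_t=\min(L_t\setminus\{a_t\})$. *Visit* the pair $e=\{a_t,j_t\}$ by increasing $c_e$ by one and doing the following.
   - **(a)** If its test is unfinished and $\xi_e(c)=1$ for some $c\in[c_e,c_e+n-1]$, play $(a_t,j_t)$ and give the outcome to the test. Otherwise play $(a_t,a_t)$.
   - **(b)** If $\xi_e(c_e)=1$, *release* the result. Write $e=\{i,j\}$ with $\hat\Delta(i,j)\ge0$. If $\hat\Delta(i,j)\ge(1-\varepsilon)\Delta$, *record* the edge $i^+j^-$ in the graph $G_b$ with $g_b\le h<g_{b+1}$.

Step 5(b) is well defined. If $\xi_e(c)=1$, then each of the visits $c-n+1,\dots,c$ offered the test a sample, so it has finished.

**Theorem 3 (Regret of `SlDB-Span`).** *If $(k,\eta)$ is valid, then on every $\Delta$-separated instance with all $|S_t|\le M$,*
$$\mathbb E[R_T]\ \lesssim\ \frac{\tau}{\eta^3\Delta}\Big(\gamma_k(K)\,\ell+\sqrt{MK^3\,\ell\,\log K\,\log(1/\Delta)}\Big).$$

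**Proof (sketch).** For $e=\{i,j\}$, let $\Delta_e=|\Delta(i,j)|$ and let $\nu_e$ be the number of samples its test receives. By (1), it suffices to bound
$$Y=\sum_{t\text{ active}}\Delta(i_t^*,a_t),\qquad H=\sum_e\nu_e\Delta_e.$$
Draw the outcomes for each test in advance, independently of all other outcomes. Call them *good* if, for every pair and every $\nu\le T$, the first $\nu$ outcomes estimate the gap to within $\sqrt{\ell/\nu}$. The three lemmas below hold conditionally on any good realization. They are proved in Appendix B. ∎

**Lemma 4.** *The following hold.*

1. *Every pair satisfies $\nu_e\Delta_e\le5\ell/(\varepsilon^2\max\{\Delta_e,\Delta\})$.*
2. *A released pair with $\Delta_e\ge\Delta$ is recorded.*
3. *Every edge $i^+j^-$ of $G_b$ satisfies $|\Delta(i,j)-g_b|\le\eta g_b$.*
4. *In every round, $i_t^*\in L_t$.*
5. *At most $J$ of the graphs are nonempty, and each has at most $6\gamma$ edges.*

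**Lemma 5.** $\mathbb E[Y]\le6\sqrt{MN_0K\log K}$.

**Lemma 6.** $\mathbb E[H]\le123\,\gamma\ell/(\varepsilon^3\Delta)+\mathbb E[Y]$.

## 5 Optimal Regret of Type Models

**Theorem 7 (Classification).** *Fix a type model and a gap $\Delta$. If $k^*<\infty$, there are $c,C>0$ such that, for all $2\le M\le K$,*
$$c\,\gamma_{k^*}(K)\le\liminf_{T\to\infty}\frac{\mathcal R_T}{\log T}\le\limsup_{T\to\infty}\frac{\mathcal R_T}{\log T}\le C\,\gamma_{k^*}(K).$$
*If $k^*=\infty$, both limits lie between $cK$ and $C_\alpha K^{1+\alpha}$ for every $\alpha>0$.*

These constants may depend on $\Delta$. For the following family we also determine that dependence.

A *scale model* has types $(\mu,s)\in[0,1]\times\mathcal Z$, with $\mathcal Z$ compact, and
$$D\big((\mu,s),(\mu',s')\big)=F\Big(\frac{\mu-\mu'}{\sigma(s,s')}\Big)-\frac12.$$
Here $F$ is a distribution function with a positive, continuous, even density, and $\sigma:\mathcal Z^2\to[1,\lambda]$ is symmetric and continuous. Define
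$$m_k=\min_{s_1,s_1',\dots,s_k,s_k'\in\mathcal Z}\Big[\sum_{r=1}^k\sigma(s_r,s_r')-\sum_{r=1}^{k-1}\sigma(s_{r+1},s_r')\Big].\tag{2}$$
Repeating the last two entries shows that $m_k$ is nonincreasing.

**Theorem 8 (Scale models).** *Suppose $m_k>0>m_{k+1}$. There are $c,C,\Delta_0>0$, depending only on the model, such that for all $\Delta\le\Delta_0$, $2\le M\le K$ and $T\ge(K^2/\Delta)^4$,*
$$c\,\frac{\gamma_k(K)\log T}{\Delta}\le\mathcal R_T\le C\,\frac{\gamma_k(K)\log T+\sqrt{MK^3\log T\,\log K\,\log(1/\Delta)}}{\Delta}.$$

**Corollary 9.**

**(a)** *Consider independent Gaussian utilities with unknown standard deviations in $[1,\rho]$, where $\rho>1$ (Thurstone's Case III [15]). Let $d=\sqrt{2+2\rho^2}-1-\rho$. If $1/d$ is not an integer, Thm. 8 holds with $k=2\lceil1/d\rceil$. In particular, $k=2$ for every $\rho>2+\sqrt6$.*

**(b)** *Consider nested logit preferences [16] with two nests and unknown membership. That is, $F$ is logistic, $\sigma=1$ within a nest, and $\sigma=\lambda>1$ across nests. If $1/(\lambda-1)$ is not an integer, Thm. 8 holds with $k=\lceil1/(\lambda-1)\rceil$.*

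**(c)** *If $\sigma(s,s')=f(s)+f(s')$ for some function $f$, then $\limsup_T\mathcal R_T/\log T\le CK\log^3K/\Delta$. For every other scale model there are $c,\alpha>0$ such that $\liminf_T\mathcal R_T/\log T\ge cK^{1+\alpha}/\Delta$ for all small $\Delta$.*

The proofs are in Appendix C.

**Remark 2 (Horizons).** For $k\le2$ and bounded $M$, the bounds of Thm. 8 agree to within $O(\sqrt{\log K})$ at every horizon in the theorem, and to within a constant when $\Delta$ is fixed. For larger $k$ or $M$, we claim a match only as $T\to\infty$.

**Remark 3 (Strong stochastic transitivity).** Every finite zigzag number $k$ also occurs under strong stochastic transitivity. Take $\mathcal X=[0,1]$ and $D(u,v)=f(u-v)$, with $f$ odd and continuous. On the positive axis, let $f$ equal $\Delta$ on $[c,(1+2/k)c]$ and increase strictly elsewhere, with $c$ small. A zigzag that is level at $g>\Delta$ cannot reverse. For an $r$-zigzag level at $\Delta$, the maximum of $v_r-u_1$ is $c(2(r-1)/k-1)$. This reaches $c$ exactly when $r\ge k+1$, so $k^*=k$.

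## 6 Conclusion and Perspective

Knowing the preference model reduces the $K^2$ of [1] to $\gamma_{k^*}(K)$ when $k^*$ is finite, and no further. Among scale models, near-linear regret is possible at small gaps exactly when the noise scale is additive. Finding the order of the regret for all nested logit models is equivalent to finding the order of every $\gamma_k$.

**Future Works.** `SlDB-Span` is meant to show that the lower bound is tight. It keeps $K!$ weights and needs $\Delta$ and $T$, so an efficient, adaptive version would be useful. We do not know whether the second term of Thm. 3 can be removed. The dependence on $\Delta$ at the boundary $m_{k+1}=0$ is also open, although Thm. 7 covers each fixed $\Delta$ there.

# Supplementary

## A Appendix for Sec. 3

### A.1 Proof of Lem. 2

Measure distances from $a$ in $G-ab$. Give a vertex of $A$ at distance $2r-2$ the type $u_{\min\{r,k+1\}}$. Give a vertex of $B$ at distance $2r-1$ the type $v_{\min\{r,k+1\}}$. Unreachable vertices receive $u_{k+1}$ or $v_{k+1}$, according to their side.

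The ends of an edge of $G-ab$ are either both unreachable or at distances differing by one. Their types therefore have the form $(u_r,v_r)$ or $(u_{r+1},v_r)$, and the edge has gap $g$.

Since $G$ has no cycle of length at most $2k$, the vertex $b$ is unreachable or at distance at least $2k+1$. It receives $v_{k+1}$, while $a$ receives $u_1$. Hence $\Delta(a,b)=-g'$. ∎

### A.2 Proof of Thm. 1

Every graph has a bipartite subgraph containing at least half its edges. So there is a bipartite graph on $[K]$, with sides $A,B$ and edge set $E$, that has no cycle of length at most $2k$ and satisfies $\gamma/2\le|E|\le\gamma$. Let $S_t$ cycle through $E$. Each edge $e$ is offered $T_e\ge\lfloor T/|E|\rfloor\ge T/(2|E|)$ times.

In the base instance, all items of $A$ have type $u_1$ and all items of $B$ have type $v_1$. For each $e\in E$, Lem. 2 gives an alternative instance. All these instances are $\Delta$-separated. Fix an algorithm, write $\mathbb P_0$ and $\mathbb P_e$ for the resulting laws, and let $R$ be its largest expected regret on these instances.

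Let $n_e$ count the duels between the two distinct ends of $e$. Each costs $g/2$ in the base instance. Hence some edge $e=ab$, with $a\in A$, satisfies
$$\mathbb E_0[n_e]\le\frac{2R}{g|E|}.$$
Put $I=\mathrm{kl}(\frac12+g,\frac12-g')$. Among the playable duels, the base instance and the alternative for $e$ differ only in this one. The chain rule gives $\mathrm{KL}(\mathbb P_0,\mathbb P_e)=I\,\mathbb E_0[n_e]\le x$, where $x=2IR/(g|E|)$.

Let $\mathcal E$ be the event that the learner plays $(a,a)$ in at least half of the rounds offering $e$. The regret is at least $T_e\Delta/4$ on $\mathcal E^c$ in the base instance, and on $\mathcal E$ in the alternative. The Bretagnolle–Huber inequality [17, Thm. 14.2] states that $\mathbb P_0(\mathcal E^c)+\mathbb P_e(\mathcal E)\ge\frac12\exp(-\mathrm{KL}(\mathbb P_0,\mathbb P_e))$. Therefore
$$2R\ge\frac{T\Delta}{16|E|}\exp(-x).$$
By Pinsker's inequality, $I\ge2(g+g')^2\ge8g\Delta$. It follows that
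$$x\exp(x)\ge\frac{IT\Delta}{16g|E|^2}\ge\frac{T\Delta^2}{2|E|^2}.$$
Since $\sinh x\ge x$, we have $\exp(2x)\ge1+2x\exp(x)$. Thus
$$R=\frac{g|E|x}{2I}\ge\frac{g|E|}{4I}\log\Big(1+\frac{T\Delta^2}{|E|^2}\Big).\tag{3}$$
The bounds on $|E|$ finish the proof. ∎

## B Appendix for Sec. 4

Throughout Secs. B.1–B.3, we condition on a good realization of the test outcomes.

### B.1 Proof of Lem. 4

*Claim 1.* Let $\bar\Delta=\max\{\Delta_e,\Delta\}$. If the test is unfinished after $\nu\le T$ samples, then $h<\sqrt{\ell/\nu}/\varepsilon$. Hence
$$\bar\Delta\le h+\sqrt{\ell/\nu}<\frac2\varepsilon\sqrt{\ell/\nu}.$$
So $\nu_e\le1+4\ell/(\varepsilon\bar\Delta)^2\le5\ell/(\varepsilon\bar\Delta)^2$. Multiply by $\Delta_e\le\bar\Delta$.

*Claim 2.* A finished test has error at most $\varepsilon h$. Either $|\hat\Delta|\ge\Delta$, or $h=\Delta$ and $|\hat\Delta|\ge\Delta_e-\varepsilon\Delta\ge(1-\varepsilon)\Delta$. In both cases the pair is recorded.

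*Claim 3.* A recorded edge satisfies $|\hat\Delta(i,j)-h|\le\varepsilon h$, and so $|\Delta(i,j)-h|\le2\varepsilon h$. Thus
$$(1-2\varepsilon)g_b\le\Delta(i,j)\le(1+2\varepsilon)(1+\varepsilon)g_b\le(1+4\varepsilon)g_b.$$

*Claim 4.* Suppose a path from $i^+$ to $j^-$ in $G_b$ removes $j$. The types along it form a zigzag, which we lengthen to a $k$-zigzag. By Claim 3, its links lie in $[(1-\eta)g_b,(1+\eta)g_b]$. Since $(k,\eta)$ is valid, it is not reversing, so $\Delta(j,i)<\Delta$. As $i\in S_t\setminus\{j\}$, we get $j\ne i_t^*$.

*Claim 5.* A nonempty graph has $g_b\le\frac12$. The number of such indices is at most $1+2\varepsilon^{-1}\log(1/(2\Delta))\le J$.

When $i^+j^-$ is recorded, both items lie in $L_t$. There was therefore no path of length at most $2k-1$ between $i^+$ and $j^-$. So the edge is new and closes no cycle of length at most $2k$. Each graph thus has at most $\gamma_k(2K)$ edges. A uniformly random set of $K$ out of $2K$ vertices contains a given edge with probability $(K-1)/(4K-2)\ge1/6$. Hence $\gamma_k(2K)\le6\gamma$. ∎

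### B.2 Proof of Lem. 5

**Unread coins.** Consider a reduced process that omits step 5(a) and, at a release, computes the test result directly from the predrawn outcomes. It has the same lists, weights, visits and graphs as the algorithm, because every released test has finished.

The reduced process reads $\xi_e(c)$ only at the $c$-th visit to $e$. Given its history, the unread coins therefore keep their original independent distributions. In particular, a visit with counter at least $n$ leads to a release with conditional probability $q$.

**Number of visits.** Let $N$ be the total number of visits. At most $K^2n/2$ visits have a counter below $n$. At most $Y/\Delta$ visits have $a_t\ne i_t^*$.

Every other visit has $\Delta_e\ge\Delta$, so it records a new edge with conditional probability $q$. At most $6J\gamma$ edges are ever recorded. The expected number of these visits is therefore at most $6J\gamma/q=6JK^2n$. Altogether,
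$$\mathbb E[N]\le N_0+\mathbb E[Y]/\Delta.\tag{4}$$

**Exponential weights.** In an active round, let $w_t$ be the normalized weights and define
$$Z_t(\pi)=\mathbf 1\{\text{heads, and }\pi\text{ recommends }a_t\}\,\frac{1-o_t}{p_t(a_t)}.$$
Let $\pi^*$ order the items by decreasing score. By Lem. 4, it recommends $i_t^*$. The standard exponential-weights inequality for nonnegative losses gives
$$\sum_t\big(\langle w_t,Z_t\rangle-Z_t(\pi^*)\big)\le\frac{\log K!}{\beta}+\frac\beta2\sum_t\langle w_t,Z_t^2\rangle,$$
where the sums run over active rounds.

Given the past, $a_t$ and $a_t'$ are independent and identically distributed. Hence
$$\mathbb E_t\langle w_t,Z_t\rangle=\tfrac14,\qquad \mathbb E_tZ_t(\pi^*)=\tfrac14-\tfrac12\mathbb E_t\Delta(i_t^*,a_t),\qquad \mathbb E_t\langle w_t,Z_t^2\rangle\le\tfrac M2.$$
The expected number of active rounds is $2\mathbb E[N]$. With (4), we obtain
$$\mathbb E[Y]\le\frac{2K\log K}{\beta}+\beta M\,\mathbb E[N]\le3\sqrt{MN_0K\log K}+\frac{\beta M}{\Delta}\mathbb E[Y].$$
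Finally, $M\le K$ and $n\ge\log K/\Delta^2$ imply $(\beta M/\Delta)^2\le1/7$. So $\beta M/\Delta\le1/2$, and rearranging proves the lemma. ∎

### B.3 Proof of Lem. 6

Split the pairs with $\nu_e>0$ into three classes.

*Recorded pairs.* A pair recorded in $G_b$ has $\Delta_e\ge g_b/2$. By Lem. 4, these pairs contribute at most
$$\sum_{b\ge0}6\gamma\,\frac{10\ell}{\varepsilon^2g_b}\le\frac{120\gamma\ell}{\varepsilon^3\Delta}.$$

*Pairs released but not recorded.* Such a pair has $\Delta_e<\Delta$, so $a_t\ne i_t^*$ at its release. The expected number of these pairs is at most $q\,\mathbb E[Y]/\Delta$. Each contributes at most $n\Delta$. Since $qn\le1$, their expected contribution is at most $\mathbb E[Y]$.

*Pairs never released.* Let $C_e$ be the final counter of $e$. If $e$ was sampled but never released, then $\xi_e(c)=1$ for some $C_e<c<C_e+n$. The reduced process never reads these coins, so this has probability at most $nq$. The expected number of such pairs is at most $K^2nq/2=\gamma/2$. Each contributes at most $5\ell/(\varepsilon^2\Delta)$.

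Adding the three contributions proves the lemma. ∎

### B.4 Proof of Thm. 3

By Hoeffding's inequality, the test outcomes fail to be good with probability at most $K^2T\exp(-2\ell)=1/T$. This adds at most $1$ to the expected regret.

Condition on good outcomes. Inactive rounds cost nothing, by Lem. 4. In step 4, the expected regret equals the expectation of $\Delta(i_t^*,a_t)$. In step 5, playing $(a_t,a_t)$ costs $\Delta(i_t^*,a_t)$. By (1), a test sample costs at most $\tau(\Delta(i_t^*,a_t)+\Delta_e)$.

The conditional expected regret is therefore at most $\tau(\mathbb E[Y]+\mathbb E[H])$. Apply Lems. 5 and 6, together with $N_0\lesssim K^2\ell\log(1/\Delta)/(\eta^3\Delta^2)$. ∎

## C Appendix for Sec. 5

### C.1 Proof of Thm. 7

We first show that every finite $k\le k^*$ has a valid $\eta$. Otherwise, for a sequence $\eta\to0$, there are reversing $k$-zigzags whose links lie within a factor $1\pm\eta$ of some $g\in[\Delta,1]$. By compactness, the types and the values $g$ converge along a subsequence. By continuity, the limit is reversing and level at some $g\ge\Delta$. This contradicts $k\le k^*$.

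Thm. 3, with $\tau=1/\Delta$, now gives $\limsup_T\mathcal R_T/\log T\le C_k\gamma_k(K)$ for each such $k$. This proves both upper bounds.

If $k^*<\infty$, the hypothesis of Thm. 1 holds with $k=k^*$, which gives the lower bound.

If $k^*=\infty$, choose types $u,v$ with $g=D(u,v)\ge\Delta$. Use a matching of $\lfloor K/2\rfloor$ edges in Sec. A.2. Swapping the types at the ends of one edge reverses that edge alone. So (3) holds with $g'=g$ and $|E|=\lfloor K/2\rfloor$. ∎

### C.2 Proof of Thm. 8

Choose $\kappa\ge1$ with $1/\kappa\le F'\le\kappa$ on $[-1,1]$. For types with means $\mu,\mu'$,
$$\frac{|\mu-\mu'|}{\kappa\lambda}\le|D|\le\kappa|\mu-\mu'|.$$
The triangle inequality for the means gives (1) with $\tau=\kappa^2\lambda$.

Consider a $k$-zigzag in which $u_r$ and $v_r$ have second coordinates $s_r$ and $s_r'$. Write its links as $D(u_r,v_r)=F(z_r)-\frac12$ and $D(u_{r+1},v_r)=F(z_r')-\frac12$. The differences of means telescope:
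$$\mu(u_1)-\mu(v_k)=\sum_{r=1}^kz_r\,\sigma(s_r,s_r')-\sum_{r=1}^{k-1}z_r'\,\sigma(s_{r+1},s_r').\tag{5}$$

**Upper bound, using only $m_k>0$.** Put
$$\eta=\frac{m_k}{4k\lambda\kappa^2}\le\frac14.\tag{6}$$
Suppose all links lie in $[(1-\eta)g,(1+\eta)g]$, with $g\ge\Delta$. Let $z$ be the smallest of the numbers $z_r,z_r'$. Then $z\ge g/(2\kappa)$, and all of these numbers are at most $z+2\kappa\eta g\le(1+4\kappa^2\eta)z$. By (5),
$$\mu(u_1)-\mu(v_k)\ge z\big(m_k-4(k-1)\lambda\kappa^2\eta\big)>0.$$
The zigzag is not reversing, so $(k,\eta)$ is valid for every $\Delta$. Apply Thm. 3, noting that $\ell\le2\log T$.

**Lower bound, using only $m_{k+1}<0$.** Put $w=-m_{k+1}$ and take a sequence attaining the minimum $m_{k+1}$. Let $z=\kappa\Delta\max\{1,\lambda/w\}$. Choose the $2k+2$ means successively so that every $z_r$ and $z_r'$ equals $z$. Their range is at most $(2k+1)\lambda z$, so for small $\Delta$ they can be translated into $[0,1]$.

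This zigzag is level at $g=F(z)-\frac12\in[\Delta,\kappa z]$. By (5), $\mu(v_{k+1})-\mu(u_1)=wz$, and hence
$$\Delta\le\frac{wz}{\kappa\lambda}\le g'\le\kappa wz.$$
So the zigzag is reversing, and $g,g'=\Theta(\Delta)$. For small $\Delta$,
$$\mathrm{kl}(\tfrac12+g,\tfrac12-g')\le\frac{(g+g')^2}{1/4-g'^2}=O(\Delta^2).$$
The assumption on $T$ gives $T\Delta^2/\gamma_k(K)^2\ge\sqrt T$. Thm. 1 completes the proof. ∎

### C.3 Proof of Cor. 9

**(a)** Here $F=\Phi$ and $\sigma(s,s')=\sqrt{s^2+s'^2}$. We show that
$$m_k=\sqrt2\,\Big(1-\Big\lfloor\frac{k-1}2\Big\rfloor d\Big).\tag{7}$$
Put $f(s)=\sigma(s,1)-\sqrt2/2$ and $\omega(x,y)=-\partial_x\partial_y\sigma(x,y)=xy(x^2+y^2)^{-3/2}>0$. Then
$$\sigma(s,s')=f(s)+f(s')-\iint_{[1,\rho]^2}\mathbf 1\{s>x\}\,\mathbf 1\{s'>y\}\,\omega(x,y)\,dx\,dy.$$
Taking $s=s'=\rho$ shows that $\omega$ has total integral $\sqrt2\,d$.

In (2), the variables $s_1$ and $s_k'$ occur only in positive terms. Since $\sigma$ is increasing, we may set both to $1$. The terms in $f$ then telescope to $\sqrt2$. The bracket in (2) becomes $\sqrt2-\iint Q\,\omega$, where
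$$Q(x,y)=\sum_{r=1}^{k-1}\mathbf 1\{s_r'>y\}\big(\mathbf 1\{s_r>x\}-\mathbf 1\{s_{r+1}>x\}\big).$$
The binary sequence $(\mathbf 1\{s_r>x\})_{r\le k}$ starts with $0$, so it steps down at most $\lfloor(k-1)/2\rfloor$ times. Thus $Q\le\lfloor(k-1)/2\rfloor$. Equality holds almost everywhere if $s_r=s_r'=\rho$ for even $r<k$ and all other entries are $1$. This proves (7).

For $k=2\lceil1/d\rceil$, with $1/d$ not an integer, (7) gives $m_k>0>m_{k+1}$. Finally, $d>1$ is equivalent to $\rho^2-4\rho-2>0$, that is, to $\rho>2+\sqrt6$.

**(b)** Each added term in (2) is at least $1$, and each subtracted term is at most $\lambda$. Both extremes are attained when $s_r=s_r'$ alternates between the nests. Hence $m_k=1-(k-1)(\lambda-1)$, which gives the stated $k$.

**(c)** If $\sigma$ is additive, the bracket in (2) telescopes to $\sigma(s_1,s_k')\ge1$. Take $k=\lceil\log_2K\rceil$, so that $\gamma_k(K)\le3K$. By (6), $1/\eta=O(\log K)$, and Thm. 3 gives the upper bound.

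If $\sigma$ is not additive, there are $s,s'$ with
$$\delta=\sigma(s,s)+\sigma(s',s')-2\sigma(s,s')\ne0,$$
since otherwise $f(s)=\sigma(s,s)/2$ would work. If $\delta<0$, let $(s_r,s_r')$ alternate between $(s,s)$ and $(s',s')$. If $\delta>0$, let it alternate between $(s,s')$ and $(s',s)$.

In both cases, increasing $k$ by two lowers the bracket in (2) by $|\delta|$. So $m_{k+1}<0$ for some $k$. The lower bound of Sec. C.2 and the estimate $\gamma_k(K)\ge c_kK^{1+1/(2k)}$ finish the proof. ∎
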